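\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}
\usepackage{fullpage}

\newcommand{\push}{{\sc Push}\xspace}
\newcommand{\pull}{{\sc Pull}\xspace}
\newcommand{\pp}{{\sc Push\&Pull}\xspace}
\newcommand{\throttle}{{\sc Throttle}\xspace}
\newcommand{\Em}{E_{max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}

\begin{document}

\title{The Worst-Case Price of FIFO Buffers for Rumor Spreading\\
Is Quadratic in the Load, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical analyses of \pp let a node serve any number of calls at once. In the buffer model of Kowalski and Thraves Caro a node reads one message per step, and pulling can become exponentially slow. We determine, up to polylogarithmic factors, the worst-case cost of this restriction for the best protocol in synchronous anonymous networks with unbounded FIFO buffers.

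Let $T^*$ be the classical \pp time of a connected $n$-node graph, and let $\Em=\max_v\sum_{u\in N(v)}1/d_u$ be its load. We give a protocol that uses no global knowledge and spreads a rumor on every such graph in $O(\Em^2T^*\log^3 n)$ steps, in expectation and with high probability. No protocol achieves a bound of this form with an exponent of $\Em$ below $2$, even with unbounded memory and messages. If the nodes are told the load, the optimal exponent drops to $1$. Both facts are cases of one nearly tight trade-off.
\\

\noindent
{\bf Keywords:} Randomized rumor spreading, FIFO buffers, congestion control, simulation between models, lower bounds.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

In the rumor spreading problem, one node of a network holds a piece of information that every other node has to learn. The standard randomized solutions let each node call a uniformly random neighbor in every round. In \push the rumor travels from the caller to the callee, in \pull it travels the other way, and in \pp it travels both ways \cite{Demers,Karp}. These algorithms suit ad hoc networks because they need no information about the topology.

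Their classical analysis lets a node serve all its callers in one round. Kowalski and Thraves Caro \cite{KT} replaced this assumption by a FIFO buffer from which a node reads one message per step. They showed that \push is unaffected, whereas \pull takes time exponential in the diameter on a chain of stars. The parameter behind this growth is the \emph{load} $\Em$, the largest expected number of calls that a node receives in a round. They asked for generic methods that transfer results between the two models, and for a study of variants of \pull and \pp.

The benchmark that is hard to transfer is \pp. By time reversal, the classical times of \push and \pull from the worst source agree up to a factor $O(\log n)$, so \push already matches classical \pull up to that factor. Their combination can be much faster than either. A clique with one pendant node has load $2$, and \pp informs it in $O(\log n)$ rounds, while \push needs $\Omega(n)$. We therefore ask how closely a protocol with buffers can approach the classical \pp time $T^*$ on all graphs.

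If the load is known, one can stretch every round to $O(\Em+\log n)$ steps, and a star shows that a factor $\Omega(\Em)$ must be lost. One might expect that an unknown load can be guessed by doubling, at a logarithmic extra cost. This is false. A guess that is too small leaves a backlog, and the backlog delays the messages that would correct the guess.

\paragraph{Our contributions.}
All results concern synchronous anonymous networks with unbounded FIFO buffers, as defined in Section~\ref{sec:model}.

We present a protocol \throttle with an integer parameter $K\ge1$. On every connected graph it spreads the rumor in
\[
O\big((K+\Em^2/K)\,T^*\log^3(Kn)\big)
\]
steps, in expectation and with high probability (Theorem~\ref{thm:upper}). With $K=1$ it uses no global knowledge and takes $O(\Em^2T^*\log^3n)$ steps. In particular, on graphs of polylogarithmic load every classical upper bound for \pp carries over with a polylogarithmic loss. Apart from the rumor, the protocol uses messages of logarithmic size and memory of squared logarithmic size. It also simulates any $R$-round algorithm based on uniformly random calls in $O((\Em^2T^*+\Em R)\log^3(nR))$ steps with high probability (Corollary~\ref{cor:simulation}). The quadratic cost is thus paid only once.

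We then prove a lower bound for all protocols, with no restriction on memory or message size (Theorem~\ref{thm:lower}). Suppose that a protocol is within a factor $K$ of $T^*$ on graphs of load at most $2$, and within a factor $K'$ on graphs of load at most $L$. Then $KK'$ is at least $L^2$, up to polylogarithmic factors. Hence the exponent $2$ is optimal in the worst case, and so is the whole trade-off that \throttle achieves for $1\le K\le L$.

Section~\ref{sec:rel-work} discusses earlier work and Section~\ref{sec:model} fixes the model. The protocol is analyzed in Section~\ref{sec:upper}, and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} lists open questions.

\section{Related work}\label{sec:rel-work}

In the classical model, \pp takes $O(\Phi^{-1}\log n)$ rounds on graphs of conductance $\Phi$ \cite{Gia11}, and $O(\alpha^{-1}\log^2n)$ rounds on graphs of vertex expansion $\alpha$ \cite{Gia14}. Both bounds rely on nodes serving many calls in parallel.

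The buffer model and the parameter $\Em$ are due to Kowalski and Thraves Caro \cite{KT}. For \pull on graphs of diameter $D$ and maximum degree $\Delta$, they state the bound $O(D^2\Delta\log\Delta)$ in the regular case and $O(\Delta\log\Delta\,(\Em-1)^D)$ in general. Kiwi and Thraves Caro \cite{Kiwi} studied further the loss that FIFO service causes. These works analyze the standard algorithms. We know of no earlier result that determines the best slowdown achievable by arbitrary protocols in this model.

Other models discard excess calls, so that congestion has no lasting effect. Daum, Kuhn and Maus \cite{DKM} showed that serving one random request per round slows \pull and \pp down by a factor $O((\Delta/\delta)\log n)$, where $\delta$ is the minimum degree. Doerr and Kostrygin \cite{DK} analyzed a similar restriction on complete graphs. Ghaffari and Newport \cite{GN} showed that with one connection per node \pp can take $\Omega(\sqrt n)$ rounds on a vertex expander, and that advertising one bit to all neighbors removes this obstacle.

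We borrow three ideas. Slowing down when acknowledgments are missing is a basic principle of congestion control \cite{Jacobson}. Reversing time is a standard tool for \pp \cite{CLP,Gia11}. Hiding connections by crossing unused edges is a standard tool for message lower bounds \cite{AGPV,Kutten}, and Lemma~\ref{lem:bait} is a version of the dumbbell argument of \cite{Kutten}.

\section{Model}\label{sec:model}

The network is a connected simple graph $G$ with $n\ge2$ nodes. Node $v$ has neighborhood $N(v)$ and degree $d_v$. Nodes have no identifiers. Each node knows its degree and refers to its links by arbitrary local port numbers. Time is divided into synchronous steps, and all nodes start in step $1$. The load of a node and of the graph are
\[
E_v=\sum_{u\in N(v)}\frac1{d_u},\qquad \Em=\max_vE_v .
\]
Since the $E_v$ have average $1$, we have $1\le\Em\le n$. Logarithms are to base $2$.

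\paragraph{Buffers.}
Every node has an unbounded FIFO buffer. A message is appended to the buffer of its receiver at the end of the step in which it is sent. A node learns about its buffer only by trying to read from it. Our upper bounds allow an adversary to order simultaneous arrivals. Our lower bound holds even if they are ordered uniformly at random.

\paragraph{Local steps and memory.}
In a step, a node may first try to read. It then obtains the oldest message together with its incoming port, or finds the buffer empty. After any local randomized computation, it may send one message. Our protocol stores only a constant number of ports, as in \cite{KT}, but its counters take squared logarithmic space, where \cite{KT} assumes logarithmic space. The lower bound needs no assumption on space.

\paragraph{Rumor spreading problem and objective function.}
Initially only the source is informed. Any other node becomes informed when it reads a message that contains the rumor. For a protocol $\mathcal P$, let $T^{\mathcal P}(G)$ be the expected number of steps until all nodes are informed, for the worst source and port numbering.

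\paragraph{Classical \pp.}
In each round every node calls a uniformly random neighbor. If one end of a call was informed at the start of the round, both are informed at its end. We write $T^*=T^*(G)$ for the expected number of rounds until all nodes are informed, from the worst source. Until then, each round informs a new node with probability at least $1/n$. Hence $1\le T^*\le n^2$.

\paragraph{Tail bounds.}
If $X$ is a sum of independent indicators with mean $\mu$, then \cite[Chapter~4]{MU}
\begin{equation}\label{eq:chernoff}
\Pr[X\ge x]\le2^{-x}\ \text{ for }x\ge6\mu,\qquad \Pr[X\le\mu/2]\le e^{-\mu/8}.
\end{equation}

\section{\throttle algorithm: from the classical model to the buffer model}\label{sec:upper}

The goal of this section is to make all nodes slow down to a safe rate without slowing down too much. Each node keeps a \emph{level} $k$, which stands for the guess that the load is about $K2^k$. It raises its level only when it has evidence of a larger load. An overloaded node obtains evidence by counting simultaneous requests, but it cannot answer all its callers in time. Those callers obtain evidence from the delay itself. If a request sent near step $t$ is still unread near step $2^kt$, then its receiver got about $2^kt$ messages in the first $t$ steps. The remaining nodes learn the level by gossip.

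\subsection{The protocol}

Fix an integer $K\ge1$, and for integers $j,k\ge0$ put
\[
m(j,k)=\left\lfloor\frac{2^{j-k}}{256K(k+1)^2}\right\rfloor .
\]
There are two kinds of \emph{requests}, probes and calls. The corresponding \emph{responses} are acknowledgments and replies. A request is stamped with the step in which it is sent, and a response repeats this stamp. Every message also carries the current level of its sender, and the rumor if the sender has it.

Time is divided into epochs $j=0,1,2,\dots$. Epoch $j$ has four phases of $2^j$ steps each, so it ends before step $2^{j+3}$.

\begin{enumerate}
\item A node of level $k$ sends a probe to a uniformly random neighbor in each of the first $m(j,k)$ steps. Nobody reads.
\item Every node tries to read in every step, and acknowledges each probe in the step in which it reads it. Calls left over from earlier epochs get no reply. A node is \emph{clear} in this epoch if it finds its buffer empty at least once in this phase.
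\item Clear nodes try to read in every step. Nobody sends.
\item Sessions $i=j,j-1,\dots,0$ are held, in this order. Session $i$ has $m(j,i)$ rounds of $K2^i+2$ steps each. In the first step of a round, every node of level at most $i$ calls a uniformly random neighbor. In the other steps, clear nodes try to read, and reply at once to each call they read.
\end{enumerate}
Nodes that are not clear do not read in Phases 3 and 4. The sessions take at most $\sum_i3K2^im(j,i)<2^j$ steps, and the rest of Phase 4 is idle.

Levels start at $0$ and change only by the following rules. Each rule makes the smallest increase, possibly none, that meets its condition.
\begin{description}
\item[(R1)] A node that reads a message makes its level at least the level in the message.
\item[(R2)] A node that reads its $b$-th request with the same stamp makes its level $k$ satisfy $K2^k\ge b$.
\item[(R3)] At the end of Phase 3 of epoch $j$, a clear node that has not read the acknowledgment of one of its probes from epoch $i$ makes its level at least $j-i$.
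\end{description}
Requests with equal stamps are consecutive in a buffer, so (R2) needs one counter. Rule (R3) needs one counter per epoch. Up to step $t$, messages therefore have $O(\log(Knt))$ bits and the memory has $O(\log^2(Knt))$ bits, apart from the rumor.

\subsection{Upper bounds}

We draw in advance, for each node and each step, the neighbor to which that node would send a request in that step. Let $X_v(t)$ be the number of nodes whose choice for step $t$ is $v$. It is a sum of independent indicators with mean $E_v$.

Let $S(j,k)$ consist of the first $m(j,k)$ steps of epoch $j$ and the first steps of all rounds in its sessions $i\ge k$. A node that starts epoch $j$ with level at least $k$ sends its requests of that epoch only in $S(j,k)$. Moreover,
\begin{equation}\label{eq:slots}
|S(j,k)|\le\frac{3\cdot2^{j-k}}{256K(k+1)^2},
\qquad
\sum_{i\le j}|S(i,0)|\le\frac{6\cdot2^j}{256K}.
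\end{equation}
Every request causes at most one response. We first show that levels do not overshoot.

\begin{lemma}\label{lem:safe}
Let $h\ge0$ be an integer such that $X_v(t)\le K2^h$ for all nodes $v$ and all steps $t$ of epochs $0,\dots,J$. Then the following hold in these epochs.
\begin{enumerate}
\item[(a)] No level exceeds $h$.
\item[(b)] In every round of a session $i\ge h$, all nodes call. Every call to a clear node is read and answered within the round. If the caller is also clear, it reads the reply within the round.
\end{enumerate}
\end{lemma}

\begin{proof}
After a node finds its buffer empty in Phase 2 of epoch $j$, it receives only acknowledgments until Phase 4. By (\ref{eq:slots}) there are fewer than $2^j$ of them, and none is sent in Phase 3. So a clear node ends Phase 3 with an empty buffer. It also follows that probes are read only in Phase 2.

(a) Rule (R1) does not increase the largest level, and (R2) cannot produce a level above $h$. Suppose that $u$ applies (R3) in epoch $j$ to a probe that it sent to $v$ in epoch $i$. Since the buffer of $u$ is empty, $v$ has not acknowledged this probe. Thus $v$ read $2^j$ messages ahead of it in Phase 2 of epoch $j$, and all of them were sent in epochs at most $i$. Counting requests and responses by (\ref{eq:slots}) gives
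\[
2^j\le(K2^h+1)\frac{6\cdot2^i}{256K}<2^{h+i}.
\]
Hence $j-i\le h$.

(b) All nodes call, by (a). Assume that all clear nodes start the round with empty buffers, which is true for the first round of Phase 4. A clear node receives at most $K2^i$ calls and answers them by step $K2^i+1$ of the round. The only other message it can receive is the reply to its own call. This reply is sent by step $K2^i+1$ or never, so it is read by step $K2^i+2$ if it is sent. The buffers of clear nodes are then empty again. Since the sessions $i\ge h$ come first, the claim follows by induction.
\end{proof}

Next we analyze the spread of a level from a set $H$ of overloaded nodes. Such nodes can still push, but only old requests to them yield evidence. Put $r=\lceil2T^*\rceil$. A \emph{block} consists of $r$ rounds, in each of which every node calls an independent uniformly random neighbor.

The \emph{marking experiment} for $H$ uses two independent blocks, an early one and a late one. First mark all nodes of $H$, and all nodes that call a node of $H$ in the early block. Then run the late block. In each of its rounds, marks cross every call in both directions, except that calls to nodes of $H$ are ignored.

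\begin{lemma}\label{lem:mark}
If $H\ne\emptyset$, every node is marked with probability at least $1/20$.
\end{lemma}

\begin{proof}
Fix $x\notin H$. Let $B_0=\{x\}$, and obtain $B_i$ from $B_{i-1}$ by adding all nodes joined to $B_{i-1}$ by a call of round $r+1-i$ of the late block. This is classical \pp with source $x$. By Markov's inequality, with probability at least $1/2$ there is a first index $\nu\le r$ with $B_\nu\cap H\ne\emptyset$. For $i<\nu$, a mark that is present in $B_i$ after round $r-i$ reaches $x$.

Put $w(B)=\sum_{u\in B}|N(u)\cap H|/d_u$. When $\nu$ exists, one of three cases occurs, and the late block determines which.

In the first case, a node of $H$ calls a node of $B_{\nu-1}$ in round $r+1-\nu$. Then $x$ is marked.

In the second case, $w(B_{\nu-1})\ge1/(4r)$. Conditionally on the late block, the early block then marks a node of $B_{\nu-1}$ with probability at least $1-e^{-1/4}>1/5$, and this mark reaches $x$.

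In the remaining case, there is an $i\le r$ such that $w(B_{i-1})<1/(4r)$ and a node of $B_{i-1}$ calls $H$ in round $r+1-i$. That round is independent of $B_{i-1}$, so this case has probability at most $r/(4r)=1/4$.

Altogether $x$ is marked with probability at least $(1/2-1/4)/5$.
\end{proof}

Given an epoch $J$, we use the following parameters.
\begin{itemize}
\item $\lambda=2J+2\lceil\log n\rceil+10$ and $W=120\lambda r$.
\item $h$ is the least integer $h\ge0$ with $K2^h\ge6\Em+4\lambda$.
\item $j_0$ is the least $j$ with $m(j,h)\ge W$.
\item $H_k=\{v:E_v\ge K2^k\}$ for $k\ge1$, and $g$ is the least $k\ge1$ with $H_k=\emptyset$.
\end{itemize}
The next proof shows that after epoch $j_0$ the whole network gains one level per epoch, until no node is overloaded.

\begin{lemma}\label{lem:stable}
If $J\ge j_0+g$, then with probability at least $1-2^{-\lambda}$ the hypothesis of Lemma~\ref{lem:safe} holds and all nodes are clear in epoch $J$.
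\end{lemma}

\begin{proof}
Put $k(j)=1$ for $j\le j_0$ and $k(j)=\min\{j-j_0,g\}$ for $j>j_0$. Define the deterministic sets of steps
\[
Q_j=\bigcup_{i\le j}S(i,k(i)-1).
\]
We claim that
\begin{equation}\label{eq:Q}
|Q_j|\le\frac{2^{j-k(j)}}{16K}\qquad\text{for all }j>j_0 .
\end{equation}
For $j_0<j\le j_0+g$, (\ref{eq:slots}) gives
\[
|Q_j|\le\frac{6\cdot2^{j_0}}{256K}\Big(1+\sum_{k\ge1}\frac1{k^2}\Big)\le\frac{2^{j_0}}{16K}.
\]
For larger $j$, the claim follows by induction from $|S(j,g-1)|\le2^{j-g}/(32K)$.

Consider the following properties of the choices drawn in advance.
\begin{description}
\item[(P1)] $X_v(t)\le K2^h$ for all $v$ and all $t<2^{J+3}$.
\item[(P2)] $\sum_{t\in Q_j}X_v(t)<2^{j-1}$ for all $j_0<j\le J$ and $v\notin H_{k(j)}$.
\item[(P3)] Every $v\in H_1$ has $X_v(t)>E_v/2$ in one of the first $W/2$ steps of epoch $j_0$.
\item[(P4)] For every $1\le k<g$, every node is marked in at least one of the following $60\lambda$ independent marking experiments for $H_k$. Their early blocks partition steps $W/2+1,\dots,W$ of epoch $j_0$. Their late blocks partition the first $W/2$ rounds of session $h$ of epoch $j_0+k$.
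\end{description}
These properties comprise at most $n2^{J+4}\le2^\lambda$ conditions. By (\ref{eq:chernoff}), a condition in (P1) fails with probability at most $2^{-4\lambda}$. A sum in (P2) has mean at most $2^j/16$ by (\ref{eq:Q}), so its condition fails with probability at most $2^{-2^{j-1}}\le2^{-W}$. A condition in (P3) fails with probability at most $e^{-W/8}$, since $E_v\ge2$. By Lemma~\ref{lem:mark}, a condition in (P4) fails with probability at most $(19/20)^{60\lambda}$. Each of these bounds is at most $2^{-4\lambda}$. So all four properties hold with probability at least $1-2^{-\lambda}$, and we assume them from now on. By Lemma~\ref{lem:safe}(a), every node probes in each of the first $W$ steps of epoch $j_0$.

We prove by induction that all nodes start each epoch $j\le J$ with level at least $k(j)-1$. This is trivial for $j\le j_0+1$. Suppose it holds up to some $j$ with $j_0<j\le J$, and write $k=k(j)$. Then all requests of epochs $0,\dots,j$ are sent in $Q_j$.

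\emph{Nodes outside $H_k$ are clear in epoch $j$.} By (P2), such a node receives fewer than $2^{j-1}+|Q_j|<2^j$ messages in these epochs. One of its reading attempts in Phase 2 therefore finds the buffer empty.

If $k=g$, then all nodes are clear, and $k(j+1)=k$, so the induction step is complete. Otherwise $j=j_0+k$, and we have to show that all nodes reach level $k$ in this epoch.

\emph{Nodes of $H_k$ reach level $k$ by the end of Phase 2.} Suppose that $v\in H_k$ does not. By (R2), it has read at most $K2^{k-1}$ requests with any one stamp. In total it has read at most $(K2^{k-1}+1)|Q_j|\le2^j/16$ messages. So it is clear, and has read all probes sent to it in epoch $j_0$. By (P3), more than $E_v/2\ge K2^{k-1}$ of these have the same stamp. This is a contradiction.

\emph{Their early callers reach level $k$ by the end of Phase 3.} Let $u\notin H_k$ probe $v\in H_k$ in one of the steps $W/2+1,\dots,W$ of epoch $j_0$. In the buffer of $v$, this probe is behind the batch given by (P3). By (R2), its acknowledgment carries level at least $k$. If $u$ has read the acknowledgment, (R1) applies. Otherwise (R3) applies, because $u$ is clear, and gives level at least $j-j_0=k$.

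\emph{All nodes reach level $k$ in Phase 4.} We have shown that all initially marked nodes in the experiments of (P4) start this phase with level at least $k$. By Lemma~\ref{lem:safe}(b) and (R1), this level follows the marks during session $h$. By (P4) it reaches every node.

This completes the induction. Since $k(J)=g$, all nodes are clear in epoch $J$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every integer $K\ge1$, every connected graph and every source, \throttle with parameter $K$ informs all nodes within
\[
O\big((K+\Em^2/K)\,T^*\log^3(Kn)\big)
\]
steps, both in expectation and with probability at least $1-n^{-2}$. The implied constant is absolute.
\end{theorem}

\begin{proof}
We have $K2^h=O(K+\Em+\lambda)$ and $h+1=O(\log(\Em+\lambda))$. Treating the cases $\Em\ge\lambda$ and $\Em<\lambda$ separately, and using $\Em\le n$, we get
\begin{equation}\label{eq:period}
K2^h(h+1)^2=O\big((K+\Em)\lambda^2\big).
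\end{equation}
Hence $2^{j_0}=O((K+\Em)T^*\lambda^3)$. Also $2^g\le2(1+\Em/K)$. With $M=(K+\Em^2/K)T^*$, this gives $2^{j_0+g}=O(M\lambda^3)$. Now $\lambda=O(J+\log n)$ and $\log M=O(\log(Kn))$. So there is a $J_0$ with $2^{J_0}=O(M\log^3(Kn))$ such that Lemma~\ref{lem:stable} applies to every $J\ge J_0$.

On the event of that lemma, session $h$ of epoch $J$ spreads the rumor at least as far as $W$ rounds of classical \pp with the same choices, by Lemma~\ref{lem:safe}(b). By Markov's inequality, applied to each block of $r$ rounds, these choices fail to inform all nodes with probability at most $2^{-120\lambda}$. Thus some node is uninformed after epoch $J\ge J_0$ with probability at most $2\cdot2^{-\lambda}\le4^{-J}n^{-2}$. Taking $J=J_0$ gives the probability bound. The expected time is at most $2^{J_0+3}+\sum_{J\ge J_0}2^{J+4}4^{-J}=O(2^{J_0})$.
\end{proof}

For example, with $K=1$ the bounds of \cite{Gia11,Gia14} become $O(\Em^2\Phi^{-1}\log^4n)$ and $O(\Em^2\alpha^{-1}\log^5n)$ in the buffer model.

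The same protocol transfers other tasks. In each round of a \emph{uniform gossip algorithm}, every node sends a message to a uniformly random neighbor. The callee returns an answer that depends on this message and on its own state at the start of the round. All nodes then update their states. To simulate $R$ rounds, we restart the algorithm from its inputs in every epoch $J$. We attach its messages to the first $R$ rounds of session $i$, where $i$ is the largest index with $m(J,i)\ge R$, if there is one. The messages and memory of the algorithm are added to those of \throttle.

\begin{corollary}\label{cor:simulation}
Let $K=1$. There is an absolute constant $c$ such that, for each epoch $J$ with
\[
2^J\ge c\,(\Em^2T^*+\Em R)\log^3(nR),
\]
the simulation in epoch $J$ coincides, with probability at least $1-n^{-2}$, with the classical $R$-round execution that uses the same random choices.
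\end{corollary}

\begin{proof}
For large $c$ we have $J\ge J_0$, and $m(J,h)\ge R$ by (\ref{eq:period}). So the chosen session has index $i\ge h$. Apply Lemmas \ref{lem:stable} and \ref{lem:safe}(b).
\end{proof}

The nodes are not told when this threshold has been passed, just as classical \pp does not detect its own completion.

\section{Arbitrary protocols: a lower bound in the buffer model}\label{sec:lower}

We now show that the second factor $\Em$ cannot be avoided. The reason is a conflict between two requirements. A large clique that has heard nothing from outside must keep trying new edges quickly, because it might belong to a graph of small load. A clique attached to a hub must at some point try new edges slowly, because otherwise a chain of hubs delays the rumor exponentially. We hide cliques of the first kind behind cliques of the second kind. Classical \pp finds them in about $\tau/\Em$ rounds, but the protocol leaves many of them alone for $\tau$ steps. In that time they send about $\Em\tau$ messages to a single node.

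\paragraph{Setting.}
Let $A\ge L\ge2$ be integers and let $K,K'\ge1$. We consider a protocol $\mathcal P$ with
\begin{equation}\label{eq:hyp}
T^{\mathcal P}(G)\le
\begin{cases}
K\,(T^*(G)+A)&\text{if }\Em\le2,\\
K'(T^*(G)+A)&\text{if }\Em\le L.
\end{cases}
\end{equation}
The additive term $A$ only weakens this hypothesis. In the lemmas below, $A$ is a sufficiently large power of two and (\ref{eq:hyp}) holds for all graphs with at most $A^{22}$ nodes. Put
\[
\ell=\log A,\quad F=\lfloor L/3\rfloor,\quad
\tau_i=2^i\left\lfloor\frac{FA}{100\ell}\right\rfloor\ \ (0\le i\le\ell),\quad
M_1=A^5,\quad M_2=A^{10},\quad M_3=A^{15}.
\]
We also assume that $K\le F/\ell^2$. These assumptions are removed in the proof of Theorem~\ref{thm:lower}. Asymptotic notation refers to $A\to\infty$, with absolute constants. Note that $KA=o(\tau_0)$ and $F\le\tau_0\le\tau_\ell=A\tau_0\le A^3$.

Every node gets an independent uniformly random port numbering. Its \emph{tape} consists of this numbering, its coins, and a random order of its ports for each step, which is used to break ties. The graph, the source and the tapes determine the execution. We also consider executions with no source. An edge is \emph{used} once a message has been sent on it in either direction. To \emph{cross} two edges $\{u,u'\}$ and $\{v,v'\}$ means to replace them by $\{u,v\}$ and $\{u',v'\}$. Rewired edges always inherit the old ports. Thus the nodes act as they would without the rewiring, up to and including the first step in which a new edge is used.

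We bound classical times with three standard observations.
\begin{description}
\item[(C1)] Suppose that $S$ induces a clique minus a possibly empty matching, $|S|\ge A$, and all nodes of $S$ have degree at most $|S|+1$. Then a rumor in $S$ reaches all of $S$ in $O(\log|S|)$ expected rounds. Indeed, if $a$ nodes of $S$ are informed, the number of nodes of $S$ that pull the rumor from them is a sum of independent indicators with mean at least $\min\{a,|S|-a\}/5$. By (\ref{eq:chernoff}), it exceeds half its mean with constant probability.
\item[(C2)] Suppose that $q$ edges join an informed set to a set $S$, and that on one of the two sides their ends are distinct and have degree at most $d$. Then the rumor enters $S$ in $O(1+d/q)$ expected rounds.
\item[(C3)] If a rumor from a given node reaches each node of a set in at most $t$ expected rounds, then it reaches the whole set in $O(t\log n)$ expected rounds. This follows from Markov's inequality, restarts and a union bound.
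\end{description}

\subsection{A chain of hubs}

A \emph{module} contains a clique on $A$ nodes, one of which is its \emph{entry}. The entry has one additional \emph{outer port}. It is also joined to the first node of a path $y_0,z_0,y_1,z_1,\dots,y_{\ell-1},z_{\ell-1}$. Each \emph{hub} $z_i$ is adjacent to all nodes of its own $F$ disjoint cliques of size $M_1$, which we call its \emph{blades}. Thus each $y_i$ has degree $2$, and each blade node has degree $M_1$.

A \emph{gate} is a node joined to the outer ports of $FA$ modules, and to at most one other node. Hubs and gates have load at most $F+1$. All other nodes of a module have load at most $2$.

In the \emph{isolated run} of a module there is no source, and nothing arrives at the outer port. The hub $z_i$ is \emph{jammed} if at least $\tau_{i+1}=2\tau_i$ messages are sent to it in the first $\tau_i$ steps of this run. The \emph{rank} of the module is the least $i$ such that $z_i$ is not jammed, or $\ell$ if all hubs are jammed. It depends only on the tapes of the module. Let $V_i$ consist of all $y_j$ and $z_j$ with $j\ge i$, together with the blades of these hubs.

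\begin{lemma}\label{lem:shield}
Let a module without a source have rank at least $i$. Let it receive arbitrary messages at its outer port, none of which is sent in the first $\tau_0$ steps. Then, during the first $\tau_i$ steps, all nodes of $V_i$ read and send exactly as in the isolated run. If $i\ge1$, so does $z_{i-1}$.
\end{lemma}

\begin{proof}
The case $i=0$ is immediate. Suppose that the claim holds for $i$ and that $z_i$ is jammed. All neighbors of $z_i$ lie in $V_i$. So in the first $\tau_i$ steps $z_i$ receives the same messages, in the same order, as in the isolated run. There are at least $\tau_{i+1}$ of them, and hence no later message affects what $z_i$ reads up to step $\tau_{i+1}$. Until then $z_i$ acts as in the isolated run. So does $V_{i+1}$, because $z_i$ separates it from all other nodes.
\end{proof}

\begin{lemma}\label{lem:rank}
Either $K'=\Omega(F^2/\ell^2)$, or there is an $i<\ell$ such that a module has rank $i$ with probability at least $1/(2\ell)$.
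\end{lemma}

\begin{proof}
If there is no such $i$, a module has rank $\ell$ with probability at least $1/2$. Take a single gate with its $FA$ modules, and let the gate be the source. This graph has load at most $L$, and $T^*=O(\ell A)$ by (C1)--(C3).

With probability at least $1/2$, at least $FA/4>\tau_0$ modules have rank $\ell$. The gate sends nothing to one of these during the first $\tau_0$ steps. By Lemma~\ref{lem:shield}, the last hub of that module is still uninformed at step $\tau_\ell=A\tau_0$. Now (\ref{eq:hyp}) gives $A\tau_0/2=O(K'\ell A)$, and so $K'=\Omega(FA/\ell^2)=\Omega(F^2/\ell^2)$.
\end{proof}

From now on assume the second alternative, fix such an $i$, and put
\[
\tau=\tau_i,\qquad s=\left\lfloor\frac{FM_1}{200\tau}\right\rfloor .
\]
Then $1\le s\le M_1/2$ and $M_1/s=O(\tau/F)$. Independently of the tapes, choose a uniformly random blade of $z_i$ and a uniformly random matching of $s$ edges in it. Call the module \emph{sealed} if it has rank $i$ and its isolated run uses no edge of this matching by step $\tau$.

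\begin{lemma}\label{lem:sealed}
A module is sealed with probability at least $2/(5\ell)$.
\end{lemma}

\begin{proof}
Expose the isolated run one message at a time, and reveal the two ports of an edge when it is first used. Conditionally on the history, the unrevealed ports of a node are matched uniformly at random to its unused edges. A \emph{trial} is a message sent through an unrevealed port by a node in a blade of $z_i$ whose edge to $z_i$ is still unused. Each trial goes to $z_i$ with conditional probability at least $1/M_1$. By (\ref{eq:chernoff}) and stochastic domination, the probability that $8M_1\tau$ trials occur and fewer than $2\tau$ of them go to $z_i$ is at most $e^{-\tau}$.

Hence, with probability at least $1/(2\ell)-e^{-\tau}$, the rank is $i$ and there are fewer than $8M_1\tau$ trials by step $\tau$. In this case at most $3\tau$ edges at $z_i$ are used by then, since $z_i$ sends at most $\tau$ messages and receives fewer than $2\tau$. The blade nodes on these edges send at most $3\tau^2\le M_1\tau$ messages. The first message on any other used edge inside a blade of $z_i$ is a trial. So at most $9M_1\tau$ edges inside these blades are used.

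These blades contain at least $FM_1^2/3$ edges, and each edge of the matching is uniform among them. The matching therefore contains a used edge with conditional probability at most $27s\tau/(FM_1)\le27/200$. Finally, $(1-27/200)(1/(2\ell)-e^{-\tau})\ge2/(5\ell)$.
\end{proof}

\subsection{Hidden cliques}

A \emph{searcher} is a clique on $M_2$ nodes. Its isolated run is the execution on this clique alone, with no source unless one is specified. In $\tau$ steps, a clique on $M\ge3$ nodes sends at most $M\tau$ messages. Hence, with or without a source,
\begin{equation}\label{eq:miss}
\Pr[\text{it uses an edge of an independent uniform matching of size $q$ by step $\tau$}]\le\frac{3q\tau}{M}.
\end{equation}
The guarantee for graphs of small load gives a bound in the opposite direction.

\begin{lemma}\label{lem:bait}
There is an integer $\sigma=O(KM_2/\tau)$ with $1\le\sigma\le M_2/4$ such that the following holds. With probability at least $1/3$, the isolated run of a searcher uses an edge of an independent uniform matching of size $\sigma$ by step $\tau$.
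\end{lemma}

\begin{proof}
Take a searcher and a clique on $M_3$ nodes that contains the source. Choose a uniform matching of size $\sigma$ in each, and cross their edges in pairs. The resulting graph has load at most $2$. By (C1) and (C2), it has $T^*\le c(\ell+M_2/\sigma)$ for an absolute constant $c$.

Put $\sigma=\lceil4cKM_2/\tau\rceil$. Since $KA=o(\tau)$, we have $\sigma\le M_2/4$ and $K(T^*+A)\le\tau/2$. By (\ref{eq:hyp}) and Markov's inequality, a crossed edge is used by step $\tau$ with probability at least $1/2$. When this happens, one of the two cliques uses an edge of its matching by step $\tau$ in its isolated run. For the larger clique this has probability at most $3\sigma\tau/M_3=o(1)$, by (\ref{eq:miss}).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $A\ge L\ge2$ be integers and let $K,K'\ge1$. If a protocol satisfies (\ref{eq:hyp}) on all connected graphs with at most $A^{25}$ nodes, then
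\[
KK'=\Omega\left(\frac{L^2}{\log^4A}\right).
\]
The implied constant is absolute. The protocol may depend on $A$ and $L$, and may use unbounded memory and messages.
\end{theorem}

\begin{proof}
The claim is trivial for bounded $L$, so let $L$, and hence $A$, be large. Round $A$ up to a power of two. Then (\ref{eq:hyp}) holds with the new $A$ on all graphs with at most $A^{22}$ nodes. We may replace $K$ by $\min\{K,K'\}$. If now $K>F/\ell^2$, then $KK'\ge K^2$ proves the claim. The first alternative of Lemma~\ref{lem:rank} also proves it. So we may use all the assumptions and notation above.

\emph{The graph.}
Put $N=FM_2$. Take a complete binary tree with $2M_2/A$ leaves, and make each leaf a gate. This gives $2N$ modules, each with its own random matching of $s$ blade edges. Pair each module with its own searcher. In every searcher choose an independent uniform ordered matching of $s+\sigma$ edges, and cross its first $s$ edges with the matching of the module.

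Call $N$ of the pairs \emph{active} and the other $N$ \emph{spare}. Add nodes $x_1,\dots,x_\sigma$, called \emph{victims}. In each active searcher and for each $j\le\sigma$, replace the $(s+j)$-th edge $\{u,u'\}$ of its matching by $\{u,x_j\}$ and $\{u',x_j\}$. In each spare searcher fix one node in advance as a possible source.

The graph has at most $A^{22}$ nodes. A victim has load $2N/(M_2-1)\le3F$, and every other node has load at most $F+1$. So $\Em\le L$.

Any two nodes other than victims are connected by a route with the following parts: $O(\ell)$ edges that have an end of degree at most $3$, a bounded number of cliques and of passages between a hub and a blade, at most two edges between an entry and a gate, and at most two passages between a blade and a searcher. By (C1) and (C2), classical \pp covers this route in $O(\ell+A+M_1/s)$ expected rounds. A victim that is the source informs a neighbor in one round. Once all other nodes are informed, the victims pull the rumor in one round. By (C3), and since $A=O(\ell\tau/F)$, every outcome of the construction satisfies
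\begin{equation}\label{eq:classical}
T^*+A=O\big(\ell(A+\tau/F)\big)=O(\ell^2\tau/F).
\end{equation}

\emph{Good pairs.}
Call a pair \emph{good} if its module is sealed, the isolated run of its searcher uses none of the first $s$ matching edges by step $\tau$, and the following holds.
\begin{itemize}
\item If the pair is active, this run uses one of the last $\sigma$ matching edges by step $\tau$.
\item If the pair is spare, the isolated run with the fixed node as source also uses none of the first $s$ matching edges by step $\tau$.
\end{itemize}
We have $3s\tau/M_2=o(1)$. By (\ref{eq:miss}) and Lemmas \ref{lem:sealed} and \ref{lem:bait}, a pair is good with probability at least $\frac2{5\ell}(\frac13-o(1))\ge\frac1{8\ell}$. Goodness depends only on the tapes and matchings of the pair, so these events are independent. By (\ref{eq:chernoff}), with probability at least $1/2$ there are at least $N/(16\ell)$ good pairs of each kind. Fix tapes and matchings for which this is the case.

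\emph{The execution without a source.}
Run $\mathcal P$ on the whole graph with no source. Call a pair \emph{disturbed} if its gate sends it a message by step $\tau_0$, or if a victim sends it a message by step $\tau$. The number of disturbed pairs is at most
\[
\frac{2M_2}{A}\,\tau_0+\sigma\tau\le\frac N{50\ell}+O(KM_2)=\frac N{50\ell}+O\Big(\frac N{\ell^2}\Big).
\]
So at least $N/(25\ell)$ pairs of each kind are good and undisturbed.

Consider such a pair. Let $t$ be the first step in which one of its rewired edges is used, or $t=\tau$ if none is used by step $\tau$. Through step $t$, the searcher acts as in its isolated run. Also through step $t$, the module acts as a module without rewiring that receives some messages at its outer port. By Lemma~\ref{lem:shield}, the blades of $z_i$ act as in the isolated run. Since the pair is good, no crossed edge is used through step $t$.

For a spare pair, this means that no message enters or leaves the searcher by step $\tau$. For an active pair, the isolated run uses one of the last $\sigma$ matching edges by step $\tau$, so some rewired edge is used by then. The first such message is not on a crossed edge and does not come from a victim. It therefore goes from the searcher to a victim. Summing over the active pairs, some victim receives at least
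\[
Y=\frac N{25\ell\sigma}=\Omega\Big(\frac{F\tau}{K\ell}\Big)
\]
messages in the first $\tau$ steps.

\emph{Placing the source.}
Let the source be the fixed node of a uniformly random spare searcher. With probability at least $1/(25\ell)$, its pair is good and undisturbed in the execution above. In that case, by induction on the steps up to $\tau$, this searcher follows its isolated run with a source, all other nodes follow the execution without a source, and no message passes between the two parts. So some victim has at least $Y$ messages to read before any message that contains the rumor.

Averaged over the matchings, the tapes and the source, the spreading time is therefore at least $Y/(50\ell)$. On the other hand, (\ref{eq:hyp}) and (\ref{eq:classical}) bound its expectation for every graph of the construction, every port numbering and every source. Hence
\[
\frac{F\tau}{K\ell^2}=O\Big(\frac{K'\ell^2\tau}F\Big),
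\]
which gives $KK'=\Omega(F^2/\ell^4)$.
\end{proof}

\begin{corollary}\label{cor:exponent}
Let $0<\varepsilon\le1$ and $c\ge1$ be constants. No protocol $\mathcal P$ satisfies
\[
T^{\mathcal P}(G)=O\big((\Em^{2-\varepsilon}\,T^*+\Em^{c})\log^cn\big)
\]
on all connected graphs.
\end{corollary}

\begin{proof}
Take $A=L^{\lceil c\rceil}$. On graphs with at most $A^{25}$ nodes, such a protocol satisfies (\ref{eq:hyp}) with $K=O(\log^cL)$ and $K'=O(L^{2-\varepsilon}\log^cL)$. For large $L$ this contradicts Theorem~\ref{thm:lower}.
\end{proof}

For $1\le K\le L$, Theorem~\ref{thm:upper} gives slowdown $K$ on graphs of load at most $2$ and slowdown $L^2/K$ on graphs of load at most $L$, up to polylogarithmic factors. Theorem~\ref{thm:lower} is thus tight, up to such factors, for every $K$ in this range.

\section{Conclusions}\label{sec:conclusions}

The exponential delay of \pull with FIFO buffers can be avoided on every graph by a protocol that knows nothing about the network. In the worst case, and up to polylogarithmic factors, the remaining loss against classical \pp is $\Em^2$. One factor $\Em$ is due to the limited capacity of the nodes. The other is due to their not knowing the load.

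Several questions remain. The logarithmic factors in Theorems \ref{thm:upper} and \ref{thm:lower} do not match, and we do not know whether logarithmic memory suffices for the upper bound. Rule (R3) draws conclusions from elapsed time, so asynchronous networks need another method. The lower bound uses long queues and anonymous ports. The optimal slowdown for bounded buffers, and for nodes that know the identities of their neighbors, is left open.

\begin{thebibliography}{99}

\bibitem{AGPV}
Awerbuch, B., Goldreich, O., Peleg, D., Vainish, R.:
\newblock A trade-off between information and communication in broadcast protocols.
\newblock J. ACM \textbf{37}(2) (1990) 238--256

\bibitem{CLP}
Chierichetti, F., Lattanzi, S., Panconesi, A.:
\newblock Almost tight bounds for rumour spreading with conductance.
\newblock In: STOC (2010) 399--408

\bibitem{DKM}
Daum, S., Kuhn, F., Maus, Y.:
\newblock Rumor spreading with bounded in-degree.
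\newblock arXiv:1506.00828

\bibitem{Demers}
Demers, A., et al.:
\newblock Epidemic algorithms for replicated database maintenance.
\newblock SIGOPS Oper. Syst. Rev. \textbf{22} (1988) 8--32

\bibitem{DK}
Doerr, B., Kostrygin, A.:
\newblock Randomized rumor spreading revisited (long version).
\newblock arXiv:2303.11150

\bibitem{GN}
Ghaffari, M., Newport, C.:
\newblock How to discreetly spread a rumor in a crowd.
\newblock arXiv:1607.05697

\bibitem{Gia11}
Giakkoupis, G.:
\newblock Tight bounds for rumor spreading in graphs of a given conductance.
\newblock In: STACS (2011) 57--68

\bibitem{Gia14}
Giakkoupis, G.:
\newblock Tight bounds for rumor spreading with vertex expansion.
\newblock In: SODA (2014) 801--815

\bibitem{Jacobson}
Jacobson, V.:
\newblock Congestion avoidance and control.
\newblock In: SIGCOMM (1988) 314--329

\bibitem{Karp}
Karp, R., Schindelhauer, C., Shenker, S., V\"ocking, B.:
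\newblock Randomized rumor spreading.
\newblock In: FOCS (2000) 565--574

\bibitem{Kiwi}
Kiwi, M., Thraves Caro, C.:
\newblock FIFO queues are bad for rumor spreading.
\newblock IEEE Trans. Inf. Theory \textbf{63}(2) (2017)

\bibitem{KT}
Kowalski, D.R., Thraves Caro, C.:
\newblock Randomized rumor spreading in ad hoc networks with buffers.
\newblock arXiv:1812.11903

\bibitem{Kutten}
Kutten, S., Pandurangan, G., Peleg, D., Robinson, P., Trehan, A.:
\newblock On the complexity of universal leader election.
\newblock J. ACM \textbf{62}(1) (2015)

\bibitem{MU}
Mitzenmacher, M., Upfal, E.:
\newblock Probability and Computing.
\newblock Cambridge University Press (2005)

\end{thebibliography}

\end{document}
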